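# Complete Non-Termination Inference of Flat Tidy Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-termination analysis of Payet and Mesnard rests on a sufficient condition for one recursive binary clause to loop. We give an exact analysis of derivations that run several loops, each an arbitrary number of times, and then stay in a last loop forever. A loop taken on its own is unrestricted. The hypothesis is a known bound on how often a chain of shared variables can pass between the parts of a derivation, and we give two syntactic criteria that provide such a bound. Under this hypothesis, the iteration counts for which some query of a given mode runs forever form an effectively semilinear set. As a result, the inference of looping modes is complete for periodic derivations of arbitrary programs, and for ultimately periodic derivations of tidy programs. For tidy programs that are flat (each recursion repeats one fixed sequence of clauses), the optimal termination condition of every predicate is computable. Dropping either tidiness or flatness makes the problem undecidable. Throughout, programs are pure and unification includes the occur check.

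## 1 Introduction

A termination analyzer returns modes of a predicate for which all queries left terminate. Payet and Mesnard [21] proposed to show that such an answer is optimal by finding a looping query in each remaining mode. Their central result (Proposition 3.20 and Theorem 3.39 of [21]) says that a binary clause loops if its body is more general than its head, up to argument positions that satisfy four syntactic neutrality conditions. The test is applied to finitely many binary unfoldings of the program.

This leaves two gaps. First, the test misses some loops, however far the program is unfolded. Second, the loop that diverges is often preceded by other loops, which may be iterated any number of times, and a finite unfolding inspects only finitely many of these possibilities. Later criteria [19, 20, 22] detect more infinite derivations but remain sufficient conditions. The closest decision procedures [5, 7, 9, 24] concern a single recursive clause.

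In this paper we treat all the iteration counts symbolically and obtain a necessary and sufficient condition. Our contributions are the following.

- **An exact criterion (Theorem 3.6).** Consider the derivations that iterate given loops $n_1,\dots,n_{k-1}$ times and a last loop forever. Assume a known bound on the flow of data between their parts (Definition 3.4). Then the tuples for which some query of a given mode follows such a derivation form an effectively semilinear set. The same holds for a given linear query. For a single loop the assumption always holds, so no neutrality or subsumption condition is needed.
- **A correct inference algorithm (Theorem 4.1).** For any program, it eventually finds every mode that has a periodic infinite derivation. For tidy programs, which include all programs with linear heads, it eventually finds every mode that has an ultimately periodic one.
- **A decision procedure (Theorem 5.3).** For flat tidy programs, optimal termination conditions are computable, with no help from a termination analyzer. Neither hypothesis can be dropped.

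Section 2 fixes notations and states the results we borrow. Section 3 presents the criterion, Section 4 the algorithms, and Section 5 the application to optimal termination conditions. Section 6 discusses related works. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Logic Programming

We follow [1]. Programs are finite sets of definite clauses, terms are finite, and the language has infinitely many constants. An expression is *linear* if no variable occurs twice in it. A query *left loops* if it has an infinite left derivation.

As in [21], a *mode* for a relation symbol $p$ is a set $m$ of argument positions, and $[m]$ is the set of atoms for $p$ whose arguments in $m$ are ground. The mode is *looping* if some query of $[m]$ left loops, and *terminating* otherwise. The set of all terminating modes is the *optimal termination condition* of $p$.

A *skeleton* $T$ is a finite tree whose nodes are labelled with variable disjoint clauses. Each node other than the root is attached to a body atom of its parent, and its head has the relation symbol of that atom. A body atom has at most one child, and is *open* if it has none. We order body atoms depth-first, from left to right. The skeleton is *left* if no atom with a child comes after an open atom.

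Let $E(T)$ be the set of equations between the non-open atoms and the heads of their children. We call $T$ *solvable* if $E(T)$ is unifiable. In that case $head(T)$ is the head of the root, instantiated by an mgu. The following correspondence is standard [6].

**Fact 2.1** *The sequences of clauses used by non-empty finite prefixes of left derivations of an atomic query $Q$ are exactly the depth-first listings of the solvable left skeletons $T$ such that $Q$ unifies with $head(T)$, renamed apart. The query reached consists of the open atoms of $T$, instantiated by the resulting mgu.*

### 2.2 Unification Graphs

For each node of $T$, the graph $G(T)$ has three kinds of vertices:

- one *port* for each argument of each atom of the clause;
- one vertex for each occurrence of a function symbol, constants included;
- one vertex for each variable.

An unlabelled edge descends from each port to the top of its argument. An edge labelled $(f,j)$ descends from each occurrence of $f$ to the top of its $j$-th argument. Finally, an unlabelled edge, called a *junction*, joins the $j$-th port of each non-open atom to the $j$-th port of the head of its child. We write $\Gamma$ for the finite set of labels.

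Let $\sim$ be the least equivalence that contains the unlabelled edges and is closed under *decomposition*: if $x\sim x'$, $x\xrightarrow{\gamma}y$ and $x'\xrightarrow{\gamma}y'$, then $y\sim y'$. The *quotient* of $G(T)$ has the classes $[x]$ as vertices and inherits the labelled edges. A class has at most one successor for each label. A word $u\in\Gamma^*$ *leads* from one class to another if it labels a directed path between them.

**Fact 2.2** [18] *$T$ is solvable iff no class contains occurrences of two different function symbols and the quotient is acyclic. An mgu is then obtained by unfolding the quotient into terms, with a distinct variable for each class that contains no function symbol.*

### 2.3 Semilinear Sets

The semilinear subsets of $\mathbb N^r$ are those definable in Presburger arithmetic [12], which is decidable. A set is *effectively semilinear* if a defining formula can be computed. For a word $\rho$, we write $\#\rho$ for its vector of letter counts.

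**Fact 2.3** [17] *For a language $\mathcal L$ given by a pushdown automaton, $\{\#\rho\mid\rho\in\mathcal L\}$ is effectively semilinear.*

A *pushdown VASS* has finitely many states, a stack and finitely many counters over $\mathbb N$. A transition adds a fixed integer vector to the counters, provided they stay non-negative, and may push or pop a letter. The system is *bidirected* if every transition has an inverse transition.

**Fact 2.4** [11, Sections 3 and 4.1] *For states $x,y$ of a bidirected pushdown VASS, the pairs $(\bar v,\bar v')$ such that $(y,\bar v')$ is reachable from $(x,\bar v)$, with an empty stack at both ends, form an effectively semilinear set.*

## 3 Loop Inference Using Schemes

Both gaps mentioned in the introduction appear in a small program.

**Example 3.1** Let `COUNT` be:

```
t(X) :- dbl(X,Y), r(Y), p(Y,Z).     % C1
dbl(s(X),s(s(Y))) :- dbl(X,Y).      % C2
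dbl(0,0).                           % C3
r(s(s(s(Y)))) :- r(Y).              % C4
r(s(0)).                            % C5
p(X,X) :- p(f(X),f(X)).             % C6
```

A ground query for $t$ can only loop by repeating `C6`. The unfoldings $p(X,X)\leftarrow p(f^n(X),f^n(X))$ all fail the test of [21], for the reason given in Example 6.2 of that paper. Moreover, whether `C6` is reached depends on an arithmetic relation between the numbers of uses of `C2` and `C4`. □

### 3.1 Schemes

A scheme is a finite description of skeletons that differ only in their iteration counts.

**Definition 3.2 (Scheme)** A *scheme* $S$ is a skeleton whose nodes are partitioned into connected sets, called *blocks*. Some blocks $L_1,\dots,L_k$ are declared to be *loops*. Each loop has a distinguished body atom, its *exit*, such that:

- the exit has the relation symbol of the head of the top node of the loop;
- the exit has no child inside the loop;
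- no other atom of the loop has a child outside the loop.

For $n\ge1$, the skeleton $L^n$ consists of $n$ copies of the loop $L$, each attached to the exit of the previous one. For positive integers $\bar n=(n_1,\dots,n_k)$, the *instance* $S[\bar n]$ is obtained by replacing each $L_i$ with $L_i^{n_i}$. Its *pieces* are these chains and the other blocks.

Suppose that $S$ is left, and that its first open atom $B$ is an exit or lies outside the loops. For each loop there are two cases. If $B$ is its exit or lies below its exit, then the atoms of the loop before the exit have children and those after it are open. Otherwise, $B$ comes after the whole loop, which has no open atom. In both cases, repeating the loop keeps the skeleton left. So every instance is left, and its first open atom is $B$, taken in the last copy if $B$ is an exit.

**Definition 3.3 (Lasso)** A *lasso* is a left scheme whose first open atom is the exit of a loop, which we number $L_k$. Let $\bar n=(n_1,\dots,n_{k-1})$. An atomic query $Q$ *loops along* $S[\bar n,\omega]$ if, for every $n\geq 1$, the skeleton $S[\bar n,n]$ is solvable and $Q$ unifies with its head.

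By Fact 2.1, this says that $Q$ has an infinite left derivation that runs $L_i$ exactly $n_i$ times for $i<k$, and runs $L_k$ forever.

### 3.2 Bounded Schemes

Whether a query loops along a lasso is undecidable in general [8]. The next definition isolates the property we need.

Two ports of the same node are *linked* if some variable has two distinct occurrences, one in each of the corresponding arguments. In particular, a port is linked to itself if its argument is not linear.

**Definition 3.4 (Bounded Scheme)** A *traversal* is a junction together with a direction. A *thread* is a sequence of traversals in which the arrival port of each one is linked to the departure port of the next. In an instance of a scheme, a *crossing* is a traversal between two different pieces. A scheme is *$K$-bounded* if every thread of every instance contains at most $K$ crossings.

Passing between two copies of the same loop is not a crossing. Hence a thread may change direction any number of times inside a loop, and a scheme with a single block is $0$-bounded, whatever its clauses.

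### 3.3 The Criterion

The effect of all the loops of a bounded scheme can be computed exactly.

**Theorem 3.5** *Given a $K$-bounded scheme $S$ and the number $K$, the following sets are effectively semilinear:*

- $Sol(S)$, *the set of $\bar n$ such that $S[\bar n]$ is solvable;*
- $Dep_i(S)$, *the set of $(\bar n,\ell)$ such that $\bar n\in Sol(S)$ and the $i$-th argument of $head(S[\bar n])$ has a function symbol at depth $\ell$.*

The proof occupies Appendices A.1 to A.3. Our main result follows from it.

**Theorem 3.6 (Main Theorem)** *Let $S$ be a $K$-bounded lasso, with $K$ given, whose root has the relation symbol $p$.*

1. *For each mode $m$ of $p$, the set $N_m(S)$ of tuples $\bar n$ such that some query of $[m]$ loops along $S[\bar n,\omega]$ is effectively semilinear.*
2. *For each linear atomic query $Q$ for $p$, the set of tuples $\bar n$ such that $Q$ loops along $S[\bar n,\omega]$ is effectively semilinear.*
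3. *For each $\bar n\in N_m(S)$, one can compute a tuple of terms $\bar t$ with the following property. A query of $[m]$ whose other arguments are distinct variables loops along $S[\bar n,\omega]$ iff its arguments in $m$ form an instance of $\bar t$.*

*Proof.* **Item 1.** We show that $\bar n\in N_m(S)$ iff

$$\forall n\ge 1\ \ (\bar n,n)\in Sol(S)\quad\text{and}\quad\exists D\,\forall n,\ell\ \bigwedge_{i\in m}\big((\bar n,n,\ell)\in Dep_i(S)\Rightarrow\ell\le D\big).\tag{1}$$

By Theorem 3.5, this is a Presburger formula. Its first conjunct is necessary, so assume that it holds.

Let $h_n=head(S[\bar n,n])$, and let $\bar t_n$ be the tuple of arguments of $h_n$ in $m$. The set of equations grows with $n$, so $\bar t_{n+1}$ is an instance of $\bar t_n$. If $Q\in[m]$ unifies with $h_n$, then its arguments in $m$, being ground, form an instance of $\bar t_n$. The converse holds when the other arguments of $Q$ are distinct variables.

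Hence, if some $Q\in[m]$ loops along $S[\bar n,\omega]$, its depth bounds the depth of every $\bar t_n$, and (1) holds.

Conversely, suppose that (1) holds. The $\bar t_n$ have bounded depth and use only the function symbols of $S$, so there are finitely many of them up to renaming. Since each is an instance of the previous one, they are eventually all variants of one tuple $\bar t$. This tuple has the property stated in item 3. Any ground instance of it yields a looping query of $[m]$.

**Item 2.** Add to $S$ a new root $q\leftarrow Q$, with $q$ of arity $0$, as a separate block. Call the result $S_Q$. As $Q$ is linear, the new node has no linked ports. So only the first and the last traversal of a thread can touch this node, and $S_Q$ is $(K+2)$-bounded. The required set is defined by $\forall n\ge1\ (\bar n,n)\in Sol(S_Q)$.

**Item 3.** It remains to compute $\bar t$. For $n=1,2,\dots$, replace the variables of $\bar t_n$ with distinct new constants, put distinct variables in the other positions, and test the resulting linear query by item 2. The test succeeds iff $\bar t_n$ is an instance of $\bar t$, that is, a variant of it. This happens for some $n$. □

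### 3.4 Some Particular Bounded Schemes

We now give two syntactic conditions, each of which provides a value of $K$.

#### 3.4.1 The Flow Test

For each loop of $S$ and each $j$, add to $G(S)$ a junction between the $j$-th port of the exit and the $j$-th port of the head of the top node. The *flow graph* of $S$ has the traversals of this extended graph as vertices. It has an arc from $e$ to $e'$ when the arrival port of $e$ is linked to the departure port of $e'$. The scheme *passes the flow test* if no traversal between two different blocks lies on a cycle of the flow graph.

**Proposition 3.7** *A scheme that passes the flow test is $K$-bounded, where $K$ is its number of traversals between different blocks.*

*Proof.* Identifying the copies of each loop maps a thread of an instance to a walk in the flow graph. Crossings are mapped to traversals between different blocks. As none of these lies on a cycle, the walk visits each at most once. □

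#### 3.4.2 Tidy Clauses

A *moding* declares each argument position of each relation symbol to be an input or an output. In a clause, the inputs of the head and the outputs of the body atoms are *producing*. The other arguments are *consuming*. For body atoms $B$ and $B'$, possibly equal, write $B\rightsquigarrow B'$ if some variable occurs in an output of $B$ and in an input of $B'$.

A clause is *tidy* [10] if each variable has at most one occurrence in producing arguments and $\rightsquigarrow$ has no cycle. A program or a scheme is tidy if some moding makes all its clauses tidy.

The moding is unrelated to the mode $m$ under analysis. Taking all positions as inputs shows that every program with linear heads is tidy. Taking all positions as outputs does the same for programs with linear bodies.

**Proposition 3.8** *A tidy scheme with $b$ blocks is $4(b-1)$-bounded.*

The proof is in Appendix A.4.

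### 3.5 Examples

**Example 3.9** Any recursive binary clause $c$ is by itself a $0$-bounded lasso. So Theorem 3.6 computes exactly the looping modes of $\{c\}$, which include those found by the test of [21]. For `C6`, every $h_n$ is a variant of $p(X,X)$. Hence the mode $\{1,2\}$ is looping, with $\bar t=(X,X)$. □

**Example 3.10** (Example 3.1 continued) Let $S$ be the lasso whose depth-first listing is `C1`, …, `C6`, with one block per node and with loops `C2`, `C4` and `C6`. No moding makes `C6` tidy.

However, $S$ passes the flow test. A thread cannot change direction in `C2`–`C5`, so no traversal touching these nodes lies on a cycle. A thread that goes from `C6` to `C1` can only continue into `C2` or `C4`, so it never returns to `C6`.

Here $N_{\{1\}}(S)=\{(n_1,n_2)\mid 2n_1=3n_2+1\}$. The solution $(2,1)$ gives the looping query $t(s(s(0)))$. □

## 4 Algorithms

### 4.1 Inferring Looping Modes

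```
infer_modes(P, max):
  in:  a logic program P and a positive integer max
  out: a set of pairs (p, m), where m is a looping mode of p
  1: Res := {}
  2: for each lasso S over P with at most max nodes do
  3:    if S is tidy or passes the flow test then
  4:       for each mode m of the symbol p at the root of S do
  5:          if N_m(S) is not empty then add (p, m) to Res
  6: return Res
```

Termination and correctness follow from Theorem 3.6 and Propositions 3.7 and 3.8. Call an infinite derivation *periodic* if its sequence of clauses has the form $v^\omega$, and *ultimately periodic* if it has the form $uv^\omega$.

**Theorem 4.1** *Let $m$ be a mode of $p$. Suppose that some query of $[m]$ has a periodic infinite left derivation, or that $P$ is tidy and some query of $[m]$ has an ultimately periodic one. Then `infer_modes` returns $(p,m)$ for every large enough $max$.*

*Proof.* Let the sequence of clauses be $uv^\omega$, with $u$ empty in the first case. Among the queries $Q_j$ of the derivation with $j\ge|u|$, choose the first one of minimal length. In the first case this gives $j=0$.

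From $Q_j$ on, only its first atom and the descendants of that atom are selected, since otherwise a shorter query would appear. The remaining sequence of clauses is $w^\omega$, where $w$ is a rotation of $v$. So $w$ lists a left skeleton $L$, and each repetition of $w$ attaches a copy of $L$ to the first open atom of the previous copy.

Declare $L$ to be a loop with this atom as its exit. If $j>0$, attach it to the skeleton of the first $j$ steps, taken as one block. The query loops along the resulting lasso. This lasso has a single block in the first case and is tidy in the second, so it is accepted at line 3. □

A binary unfolding with a non-empty body records the head and the first open atom of a solvable left skeleton. So the derivations that [21] obtains from one unfolding are periodic, and those it obtains from longer looping pairs are ultimately periodic. Therefore `infer_modes` finds all the modes of the first kind for every program, and all the modes of both kinds for tidy programs. For other programs, a longer looping pair may fail line 3, so the two analyses should then be run together.

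### 4.2 Checking Non-Periodic Behaviors

Theorem 3.5 also lets us check recurrent sets, in the sense of [13], whose derivations need not be ultimately periodic. We need two ingredients.

- A left scheme $C$ over $P$ whose root and first open atom $B$ both have the symbol $p$, with $B$ outside the loops.
- A scheme $F$ over auxiliary clauses and a semilinear set $M\subseteq Sol(F)$ such that, for $\bar e\in M$, $head(F[\bar e])$ is a ground atom $g(\bar t_{\bar e})$. The symbols $g$ and $p$ have the same arity.

Build a scheme $C^F$ as follows. Its root is $q\leftarrow g(\bar X),p(\bar X)$, where $\bar X$ is a tuple of distinct variables, and $F$ and $C$ are attached to the two body atoms. To $B$ we attach the clause $p(\bar X)\leftarrow g(\bar X)$, followed by a second copy of $F$. The two new nodes are separate blocks.

**Proposition 4.2** *Suppose that for every $\bar e\in M$ there are $\bar n$ and $\bar e'\in M$ with $(\bar e,\bar n,\bar e')\in Sol(C^F)$. Then $p(\bar t_{\bar e})$ left loops for every $\bar e\in M$. This hypothesis is decidable when $C^F$ is tidy or passes the flow test.*

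*Proof.* By Fact 2.1, $p(\bar t_{\bar e})$ derives, in at least one step, a query whose first atom is more general than the ground atom $p(\bar t_{\bar e'})$. By induction and the Lifting Lemma [1], each $p(\bar t_{\bar e})$ has arbitrarily long left derivations. König's Lemma gives an infinite one. Decidability follows from Theorem 3.5. □

**Example 4.3** The following program is Example 9 of [20], where it illustrates the limits of the automated fragment of the pattern technique.

```
while(X,Y) :- isList(Y), while(X,[X|Y]).
isList([X|Y]) :- isList(Y).
isList([]).
```

Let $C$ consist of these three clauses, with the second as a loop. Let $F$ be the loop `g(X,[0|Y]) :- g(X,Y)` followed by the fact `g(0,[])`. All heads are linear, so $C^F$ is tidy. We have $Sol(C^F)=\{(e,e,e+1)\mid e\ge1\}$, so Proposition 4.2 applies with $M=\{e\mid e\geq 1\}$. In particular, `while(0,[0])` left loops. □

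## 5 An Application: Computing Optimal Termination Conditions

### 5.1 Flat Programs

The *call graph* of $P$ has an arc from $p$ to $q$ if $q$ occurs in the body of a clause for $p$. By a *component* we mean a strongly connected component of this graph. A symbol is *recursive* if it lies on a cycle. Inductively, a symbol is *rigid* if it is not recursive and has exactly one clause, all of whose body symbols are rigid.

**Definition 5.1 (Flat Program)** A program is *flat* if the following holds for every recursive symbol $p$. Exactly one clause for $p$ has a body atom in the component of $p$. This clause has exactly one such atom, and its other body atoms have rigid symbols.

The remaining clauses are unrestricted and may call any number of recursive procedures. The program `COUNT` is flat, and so are `APPEND`, `APPEND3` and `REVERSE` from [21].

**Lemma 5.2** *For a flat program and a symbol $p$, one can compute a finite set $Las(p)$ of lassos with the following property. An atomic query for $p$ left loops iff it loops along $S[\bar n,\omega]$ for some $S\in Las(p)$ and some $\bar n$.*

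The proof is in Appendix A.5.

**Theorem 5.3** *Let $P$ be flat, and suppose that each lasso of $Las(p)$ is tidy or passes the flow test. This holds in particular if $P$ is tidy. Then the optimal termination condition of $p$ is computable, together with a looping query for each mode outside it. Moreover, left termination of linear atomic queries for $p$ is decidable.*

*Proof.* By Lemma 5.2, a mode $m$ is looping iff $N_m(S)\ne\varnothing$ for some $S\in Las(p)$. By Propositions 3.7 and 3.8, each such $S$ is bounded with a known bound. So item 1 of Theorem 3.6 decides this condition, and item 3 supplies a looping query. Linear queries are handled in the same way by item 2. □

**Example 5.4** In `COUNT`, replace `C4` with `r(s(s(Y))) :- r(Y)`. The lassos for $t$ pass the flow test as in Example 3.10, and they are of three kinds.

- If the last loop is `C2`, the argument of $t$ has unbounded depth. So only the empty mode loops along this lasso.
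- If the last loop is `C4`, then for fixed earlier counts all long enough instances are unsolvable.
- If the last loop is `C6`, solvability requires $2n_1=2n_2+1$, where $n_1,n_2\ge0$ count the uses of `C2` and `C4`. This is impossible.

Hence the optimal termination condition of $t$ is $\{\{1\}\}$. □

### 5.2 Both Hypotheses Are Needed

**Proposition 5.5** *Left termination of a query $q$ of arity $0$ is undecidable for flat programs. It is also undecidable for tidy programs with a single recursive clause.*

*Proof.* For a binary clause $c$ and an atomic query $Q$, the program $\{q\leftarrow Q,\ c\}$ is flat. Termination of $Q$ with respect to $\{c\}$ is undecidable [8], which gives the first claim.

For the second, take a deterministic two-counter machine with initial state `i0`, and the clauses

```
q :- run(c(i0,0,0)).
run(C) :- step(C,D), run(D).
```

Encode increments, decrements and zero tests of the first counter by facts of the forms

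```
step(c(i,X,Y),    c(j,s(X),Y)).
step(c(i,s(X),Y), c(j,X,Y)).
step(c(i,0,Y),    c(j,0,Y)).
```

and treat the second counter likewise. The program is tidy when the second argument of `step` is the only output. The query $q$ left terminates iff the machine halts. □

The second program fails to be flat only because `step` has several facts.

## 6 Related Works

The criterion of [21] was generalized to constraint logic programs in [22]. There, a logical condition is shown, for suitable constraint domains, to capture derivation neutrality exactly. The resulting loop test is still only sufficient.

For one binary clause, halting is decidable for ground queries [24] and for linear queries [7], and it is undecidable for arbitrary queries [8]. The effect of linearity on programs with one such clause, one fact and one query is studied in [9]. The algorithm of [5] uses weighted graphs to detect non-terminating queries. When the lasso is a single loop, item 2 of Theorem 3.6 is thus a known result of Devienne [7]. The offsets, periods and cycle weights in Appendix A.2 also come from his weighted graphs. What we add is a description of every finite power of a loop, uniform in the exponent, that can be composed across several loops and that determines the looping modes.

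Cycle unification [2, 23] asks whether a query and a fact can be connected by iterating one binary clause, and solves the problem for restricted clauses. For bounded schemes, Theorem 3.5 answers this question with several iterated clauses.

Recurrent pairs [19] and patterns [20] are sufficient conditions aimed at non-periodic derivations. They cannot show that a mode terminates. On the other hand, they do not assume bounded data flow, and we do not claim to subsume them. In particular, Proposition 4.2 checks a proposed family of queries and gives no strategy for finding one.

Several other ideas are borrowed. Describing unification by paths in a term graph is classical [16]. Replacing the loops of a flat system with Presburger formulas is standard for counter automata [4]. Checking a bounded number of passes through their letter counts is in the tradition of reversal-bounded machines [14], and the counted sets of Appendix A.2 are Parikh automata [15] with parameters. Tidy programs are used in [10] to avoid the occur check.

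## 7 Conclusion

We have replaced a sufficient test on one recursive clause with an exact criterion for bounded lassos, which may contain any number of loops. For flat tidy programs, it classifies every mode as terminating or looping.

We have not implemented the procedure, and we give no complexity bound for it. Its cost on tidy programs is a natural next question. Another is whether Theorem 3.6 holds over rational trees, since our analysis of a loop relies on the occur check.

## References

1. K. R. Apt. *From Logic Programming to Prolog*. Prentice Hall, 1997.
2. W. Bibel, S. Hölldobler, J. Würtz. Cycle unification. *CADE*, 1992.
3. L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *Amer. J. Math.* 35, 1913.
4. H. Comon, Y. Jurski. Multiple counters automata, safety analysis and Presburger arithmetic. *CAV*, 1998.
5. D. De Schreye, K. Verschaetse, M. Bruynooghe. A practical technique for detecting non-terminating queries for a restricted class of Horn clauses, using directed, weighted graphs. *ICLP*, 1990.
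6. P. Deransart, J. Małuszyński. *A Grammatical View of Logic Programming*. MIT Press, 1993.
7. P. Devienne. Weighted graphs: a tool for studying the halting problem and time complexity in term rewriting systems and logic programming. *Theoret. Comput. Sci.* 75, 1990.
8. P. Devienne, P. Lebègue, J.-C. Routier. Halting problem of one binary Horn clause is undecidable. *STACS*, 1993.
9. P. Devienne, P. Lebègue, A. Parrain, J.-C. Routier, J. Würtz. Smallest Horn clause programs. *J. Logic Programming* 27, 1996.
10. W. Drabent. A note on occur-check (extended report). arXiv:2204.05379, 2022.
11. M. Ganardi, R. Majumdar, A. Pavlogiannis, L. Schütze, G. Zetzsche. Reachability in bidirected pushdown VASS. *ICALP*, 2022. arXiv:2204.11799.
12. S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
13. A. Gupta, T. Henzinger, R. Majumdar, A. Rybalchenko, R.-G. Xu. Proving non-termination. *POPL*, 2008.
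14. O. Ibarra. Reversal-bounded multicounter machines and their decision problems. *J. ACM* 25, 1978.
15. F. Klaedtke, H. Rueß. Monadic second-order logics with cardinalities. *ICALP*, 2003.
16. P. Le Chenadec. On the logic of unification. *J. Symbolic Comput.* 8, 1989.
17. R. Parikh. On context-free languages. *J. ACM* 13, 1966.
18. M. Paterson, M. Wegman. Linear unification. *J. Comput. System Sci.* 16, 1978.
19. E. Payet. Non-termination in term rewriting and logic programming. arXiv:2312.13949, 2023.
20. E. Payet. Non-termination of logic programs using patterns. arXiv:2507.09390, 2025.
21. E. Payet, F. Mesnard. Non-termination inference of logic programs. arXiv:cs/0406041, 2004.
22. E. Payet, F. Mesnard. A non-termination criterion for binary constraint logic programs. *Theory Pract. Log. Program.* 9, 2009. arXiv:0807.3451.
23. G. Salzer. Primal grammars and unification modulo a binary clause. *CADE*, 1994.
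24. M. Schmidt-Schauß. Implication of clauses is undecidable. *Theoret. Comput. Sci.* 59, 1988.

## A Proofs

### A.1 Three Lemmas on Paths

A *site* of a skeleton $T$ is a pair $(x,z)$, where $x$ is a vertex of $G(T)$ and $z\in\Gamma^*$. Informally, it names the subterm at position $z$ of the value of $x$. There are two kinds of *moves*, both allowed in either direction:

- between $(x,z)$ and $(y,z)$, along an unlabelled edge joining $x$ and $y$;
- between $(x,\gamma z)$ and $(y,z)$, along an edge $x\xrightarrow{\gamma}y$.

Two sites are *connected* if a *path*, that is a sequence of moves, joins them.

**Lemma A.1** *The sites $(x,z)$ and $(x',z')$ are connected iff $z=uv$ and $z'=u'v$ for some words $u,u',v$ such that $u$ from $[x]$ and $u'$ from $[x']$ lead to the same class. In particular, $u$ leads from $[x]$ to $[y]$ iff $(x,u)$ and $(y,\varepsilon)$ are connected.*

*Proof.* Consider the relation "$(x,v)$ and $(y,v)$ are connected for all $v$". It is an equivalence and contains the unlabelled edges. It is closed under decomposition, by a path through the sites $(y,v)$, $(x,\gamma v)$, $(x',\gamma v)$ and $(y',v)$. So it contains $\sim$. By induction on $u$, if $u$ leads from $[x]$ to $[y]$ then $(x,uv)$ is connected to $(y,v)$. This proves the "if" part.

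Conversely, given a site $(x,z)$, read from $[x]$ the longest prefix of $z$ that can be read in the quotient. Record the class reached and the unread suffix. No move changes this record. So connected sites have the same record, which gives $u$, $u'$ and $v$. □

**Lemma A.2** *In an instance of a $K$-bounded scheme, any two connected sites are joined by a path with at most $K$ crossings.*

*Proof.* Take a shortest path. It never uses the same edge twice in succession, since that would return to the same site. It suffices to show that its traversals form a thread.

Between two consecutive traversals, the path stays in one node. It arrives at a port $\alpha$, which has a single junction, so it must descend into the argument. An occurrence of a function symbol has a single incoming edge, so the path cannot turn upward there. As it has to reach a port again, it descends to a variable. It leaves that variable by another edge, that is, through another occurrence.

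After the path ascends an edge labelled $\gamma$, its word begins with $\gamma$. The only edge it could then descend is the one just used. So it keeps ascending until it reaches a port $\beta$, where it must take the junction. Thus $\alpha$ and $\beta$ are linked. □

**Lemma A.3** *If all the pieces of an instance $T$ of a $K$-bounded scheme are solvable, then the quotient of $G(T)$ is acyclic.*

*Proof.* Let $N$ be the number of vertices of $G(T)$. Consider a path that stays inside one piece. By Lemma A.1 applied to that piece, it changes a word $uv$ into $u'v$, where $u$ labels a path in the quotient of the piece. That quotient is acyclic, so the word shrinks by at most $N$ letters.

Suppose that a non-empty word $w$ leads from $[x]$ to itself in the quotient of $G(T)$. Then $(x,w^j)$ is connected to $(x,\varepsilon)$ for every $j$. By Lemma A.2, some path between these sites splits into at most $K+1$ parts, each inside one piece. Hence $j|w|\le(K+1)N$ for all $j$, a contradiction. □

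### A.2 The Powers of One Loop

A set $W\subseteq\Gamma^*\times\mathbb N^r$ is *counted* if there are a finite alphabet $\Theta$, a regular language $R\subseteq\Theta^*$, a letter-to-letter morphism $\lambda:\Theta^*\to\Gamma^*$ and a Presburger formula $\varphi$ such that

$$W=\{(\lambda(\rho),\bar v)\mid\rho\in R,\ \varphi(\bar v,\#\rho)\}.$$

Fix a loop $L$, and let $V$ be the set of vertices of $G(L)$. For $x\in V$, let $(x,a,b)$ be the copy of $x$ in $L^{a+b+1}$ that has $a$ copies of $L$ above it and $b$ below it. We call $(a,b)$ its *coordinates*. In this subsection, classes are those of $G(L^{a+b+1})$.

**Lemma A.4** *The set of $n$ such that $L^n$ is solvable is effectively semilinear. For $x,y\in V$, let $W_{x,y}$ be the set of $(u,a,b,a',b')$ such that $a+b=a'+b'$, $L^{a+b+1}$ is solvable, and $u$ leads from $[(x,a,b)]$ to $[(y,a',b')]$. Then $W_{x,y}$ is a computable finite union of counted sets.*

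*Proof.* Incrementing $a$ embeds $G(L^n)$ into $G(L^{n+1})$, and so does incrementing $b$. These *translations* preserve edges, hence also $\sim$.

**The relation $\sim$ is semilinear.** The sites of all the skeletons $L^n$ are the configurations of a bidirected pushdown VASS with states $V$ and counters $a,b$. An edge of $G(L)$ acts on the stack as prescribed by the moves. A junction from the exit to the next copy adds $(1,-1)$ to the counters. By Lemma A.1 and Fact 2.4, the relation $(x,a,b)\sim(y,a',b')$ is effectively semilinear.

**Steps.** A *step* labelled $\gamma$ goes from $(x,a,b)$ to $(y',a',b')$ if $(x,a,b)\sim(y,a',b')$ for some $y$ with $y\xrightarrow{\gamma}y'$. Steps are Presburger definable and are preserved by translations.

A word leads from $[\xi]$ to $[\eta]$ iff it labels a sequence of steps from $\xi$ to a vertex equivalent to $\eta$. Moreover, a cycle in a quotient gives a non-empty sequence of steps from a vertex back to itself: represent each edge of the cycle by an edge of the graph, and take their targets.

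**Offsets.** An integer $d$ is an *offset* of $(x,y)$ if $(x,a,b)\sim(y,a+d,b-d)$ for some $a,b$. By translation, this then holds for all large enough $a,b$. Therefore offsets change sign under symmetry and add up under transitivity.

Call $x$ *repetitive* if $(x,x)$ has a non-zero offset. This is decidable. We use two properties.

- If $x$ is not repetitive, then $(x,y)$ has at most one offset. Indeed, the difference of two such offsets is an offset of $(x,x)$.
- A step from a copy of a repetitive $x$ ends at a copy of a repetitive $y'$. Indeed, with $y$ as in the definition of a step, a non-zero offset of $(x,x)$ is also one of $(y,y)$, and then one of $(y',y')$ by decomposition.

Let $\mathcal P$ be the graph on the repetitive vertices with an arc from $x$ to $y'$ whenever some step goes from a copy of $x$ to a copy of $y'$.

**Rules.** Suppose that $x$ is not repetitive, $d$ is the offset of $(x,y)$, and $y\xrightarrow{\gamma}y'$. The set of $(a,b)$ with $(x,a,b)\sim(y,a+d,b-d)$ is upward closed and effectively semilinear. So it has finitely many minimal elements [3], and they can be computed.

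For each minimal element $(g,h)$, create a *rule* from $x$ to $y'$ with label $\gamma$, weight $d$ and guard $a\ge g\wedge b\ge h$. When its guard holds, the rule takes $(x,a,b)$ to $(y',a+d,b-d)$. The steps from non-repetitive vertices are exactly the applications of rules. The rules form a finite weighted graph $\mathcal R$ on $V$.

**Solvability.** We claim that $L^n$ is solvable for all $n$ iff the following three conditions hold:

1. no pair of occurrences of different function symbols has an offset;
2. $\mathcal P$ is acyclic;
3. no non-empty closed walk of $\mathcal R$ has total weight $0$.

Suppose that they hold. By (1), no class contains two different function symbols. A cycle in a quotient would give a closed sequence of steps, whose vertices are either all repetitive or all non-repetitive. These cases contradict (2) and (3) respectively. So every $L^n$ is solvable by Fact 2.2.

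For the converse, we show that the failure of any condition makes some $L^n$ unsolvable.

- If (1) fails, some class contains two different function symbols.
- If (3) fails, the closed walk can be executed from large enough coordinates. This gives a cycle in a quotient.
- If (2) fails, then by translation there are a repetitive $x$ and an integer $d$ such that, for all large $a,b$, a non-empty sequence of steps goes from $(x,a,b)$ to $(x,a+d,b-d)$. Let $e>0$ be an offset of $(x,x)$. Then $ed$ is also one. So, for large $a,b$, repeating the sequence $e$ times returns to the class of $(x,a,b)$. This again gives a cycle.

The claim is proved. Conditions (1) and (2) are decidable because $\sim$ is effectively semilinear. Condition (3) is decidable by Fact 2.3, since the closed walks form a regular language.

If a condition fails, we find by search the least $n_0$ such that $L^{n_0}$ is unsolvable. Then $L^n$ is solvable iff $n<n_0$. Each $W_{x,y}$ is finite and can be read off the quotients, so the lemma holds. From now on, we assume that the three conditions hold.

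**Only boundedly many guards need checking.** All non-empty closed walks of $\mathcal R$ at a given vertex have weights of the same sign. Otherwise there would be weights $d>0$ and $d'<0$, and $|d'|$ copies of the first walk followed by $d$ copies of the second would violate (3).

Follow any walk of $\mathcal R$ from given coordinates, updating them in $\mathbb Z$ and ignoring the guards. The uses of a fixed rule all start at the same vertex, so $a$ varies monotonically from one use to the next. As $a+b$ is constant, the guard of the rule confines $a$ to an interval. Hence, if the guard holds at two uses of the rule, it holds at all uses between them.

**The counted sets.** Every sequence of steps consists of rule applications followed by steps from repetitive vertices. By (2), there are at most $|V|$ steps of the second kind.

Fix a sequence of rules $r_1,\dots,r_s$, where $s\ge0$ is at most twice the number of rules. Fix also a word $w\in\Gamma^*$ with $|w|\le|V|$. For $1\le i<s$, let $\Theta_i$ be a private copy of the set of rules that occur both in $r_1,\dots,r_i$ and in $r_{i+1},\dots,r_s$. Let $R$ be the set of words of

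$$r_1\,\Theta_1^*\,r_2\cdots\Theta_{s-1}^*\,r_s\,w$$

whose rules form a walk of $\mathcal R$ starting at $x$. This language is regular. Let $\lambda$ map each rule to its label and fix the letters of $\Gamma$.

For $\rho\in R$, the coordinates just before each $r_i$, and those at the end of the walk, are affine functions of $a$, $b$ and $\#\rho$. Let $\varphi$ state that:

- the guard of each $r_i$ holds at the coordinates just before it;
- from the end of the walk, some sequence of steps labelled $w$ reaches a vertex equivalent to $(y,a',b')$.

This is a Presburger formula, because $w$ is fixed.

The resulting counted set is contained in $W_{x,y}$. Indeed, each letter from $\Theta_i$ lies between two checked uses of the same rule, so its guard holds too.

Conversely, take a sequence of steps witnessing an element of $W_{x,y}$. Let $r_1,\dots,r_s$ list, in order, the first and last uses of the rules that occur in it. Let $w$ be the label of its steps from repetitive vertices. The element belongs to the counted set given by these choices, and there are finitely many choices. □

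### A.3 Proof of Theorem 3.5

A vertex of $G(S[\bar n])$ is specified by a vertex of $G(S)$ together with its coordinates, if it lies in a loop. For a solvable block that is not a loop, the words leading from one class of the block to another form a finite, hence counted, set. We use these sets in the role of $W_{x,y}$ for such blocks.

**Claim A.5** *Fix vertices $x,y$ of $G(S)$. Consider the tuples made of $\bar n$, the coordinates of copies $\hat x,\hat y$ of $x,y$ in $S[\bar n]$, and a number $\ell$, such that:*

- *all the pieces of $S[\bar n]$ are solvable;*
- *some word of length $\ell$ leads from $[\hat x]$ to $[\hat y]$ in the quotient of $G(S[\bar n])$.*

*These tuples form an effectively semilinear set.*

*Proof.* The first condition is Presburger definable by Lemma A.4. Assume that it holds. By Lemmas A.1 and A.2, the second condition says that, for some $u$ of length $\ell$, a path with $j\le K$ crossings joins $(\hat x,u)$ to $(\hat y,\varepsilon)$.

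There are finitely many choices for the sequence of crossings, independently of $\bar n$. Fix one. It cuts the path into parts numbered $0,\dots,j$, where part $t$ goes from a vertex $\xi_t$ to a vertex $\xi'_t$ of the same piece. We have $\xi_0=\hat x$ and $\xi'_j=\hat y$. The other ends are fixed ports. If such a port lies in $L_i$, its coordinates are $(0,n_i-1)$ for a port of the top head, and $(n_i-1,0)$ for a port of the exit.

Apply Lemma A.1 inside each piece. A path with these crossings exists iff there are vertices $\zeta_t$ and words $u_t,u'_t$, for $0\le t\le j$, such that:

- **(a)** in the quotient of the piece, $u_t$ leads from $[\xi_t]$ to $[\zeta_t]$ and $u'_t$ leads from $[\xi'_t]$ to $[\zeta_t]$;
- **(b)** a stack that initially holds $u$, with its top on the left, can pop $u_0$, push $u'_0$, …, pop $u_j$, push $u'_j$, and is then empty.

Fix the vertices of $G(S)$ that underlie the $\zeta_t$. For each of the $2(j+1)$ conditions in (a), fix one of the counted sets given by Lemma A.4. Again there are finitely many choices. Make the alphabets of the chosen sets disjoint, and let $\diamond$ be a new letter. Consider the words

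$$\diamond^{\ell}\,\rho_0\,\widetilde{\rho'_0}\cdots\rho_j\,\widetilde{\rho'_j},$$

where the tilde denotes reversal, $\rho_t$ and $\rho'_t$ belong to the chosen regular languages, and (b) holds with $u_t=\lambda(\rho_t)$, $u'_t=\lambda(\rho'_t)$ and some $u$ of length $\ell$.

A pushdown automaton accepts exactly these words. It pushes an arbitrary letter for each $\diamond$. It pops the image under $\lambda$ of each letter of $\rho_t$, and pushes the image of each letter of $\widetilde{\rho'_t}$. It checks the regular constraints in its finite control and requires an empty stack at the end.

By Fact 2.3, the possible values of $(\ell,\#\rho_0,\#\rho'_0,\dots,\#\rho_j,\#\rho'_j)$ are defined by a computable Presburger formula. Conjoin it with the formulas of the chosen counted sets, applied to the coordinates of $\xi_t$, $\xi'_t$ and $\zeta_t$. Quantify existentially the letter counts and the coordinates of the $\zeta_t$. The disjunction over all our choices defines the second condition. □

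We can now conclude. If $S[\bar n]$ is solvable, so are its pieces. So, by Fact 2.2 and Lemma A.3, $S[\bar n]$ is solvable iff its pieces are solvable and no two occurrences of different function symbols are equivalent. Equivalence is the case $\ell=0$ of Claim A.5. Hence $Sol(S)$ is effectively semilinear.

Let $\bar n\in Sol(S)$. By Fact 2.2, the $i$-th argument of $head(S[\bar n])$ has a function symbol at depth $\ell$ iff some word of length $\ell$ leads from the class of the $i$-th head port of the root to the class of an occurrence of a function symbol. By Claim A.5, $Dep_i(S)$ is effectively semilinear. □

### A.4 Proof of Proposition 3.8

Every junction joins a consuming port to a producing port. Call a traversal *forward* if it arrives at the producing port, and *backward* otherwise.

In a tidy clause, a producing port is linked only to consuming ports. So a forward traversal can only be followed by a forward one. A thread therefore consists of a backward part followed by a forward part, and the reversal of the backward part is a forward thread.

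An instance has $b-1$ attachments between different pieces. So it suffices to show that a forward thread passes at most twice between a node $\nu$ and a child $\mu$. In a tree, these passages alternate in direction. We show that an upward passage is never followed by a later downward one.

Suppose otherwise, and choose such a pair of passages with $\nu$ as close to the root as possible. Between them, the thread does not go from $\nu$ to its parent. If it did, it would have to come back down, giving a pair closer to the root.

So each visit to $\nu$ between the two passages arrives at an output of a body atom $B$ and leaves through an input of a body atom $B'$. This gives $B\rightsquigarrow B'$, and the next visit arrives through $B'$. The first visit arrives through the atom to which $\mu$ is attached, and the last one leaves through the same atom. Thus $\rightsquigarrow$ has a cycle, contradicting tidiness. □

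### A.5 Proof of Lemma 5.2

By flatness, every recursive component is a simple cycle. A *turn* is the sequence of recursive clauses that goes once around it from a given symbol. Call a skeleton *closed* if it has no open atom. A rigid symbol has exactly one closed skeleton.

We first show that the closed skeletons for any symbol $q$ are the instances of finitely many computable schemes. We use induction on the components, from the leaves of the call graph upward. A closed skeleton for $q$ consists of:

1. if $q$ is recursive, $n\ge0$ full turns followed by a proper prefix of a turn, with all rigid atoms closed;
2. a clause with no body atom in the component of $q$;
3. closed skeletons for lower components, attached to the body atoms of that clause.

The full turns are identical. They are absent if $n=0$ and form the power of one loop if $n\ge1$. By the induction hypothesis, the other choices are covered by finitely many schemes.

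Now take an infinite left derivation of an atomic query for $p$. The union of the skeletons of its prefixes is an infinite, finitely branching tree, so it has an infinite branch. Because the selection rule is leftmost, the atoms to the left of this branch carry finite closed skeletons, and those to its right are open.

The branch never enters a rigid atom, and it never returns to a component it has left. In each component but the last, it makes some full turns and a partial turn (none if the component is not recursive). It then leaves through a clause with no body atom in that component. In the last component, it turns forever.

Within one component, all the full turns along the branch are identical, since their rigid atoms are closed to the left of the branch and open to its right. We represent them, when there are any, by one loop. We represent the other closed skeletons to the left of the branch by the schemes obtained above. The remaining blocks are the maximal connected sets of nodes outside the loops.

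This yields finitely many computable schemes. Each is left, and its first open atom is the exit of the last loop on the branch, so it is a lasso. We let $Las(p)$ be the set of these lassos. By construction, every atomic query for $p$ that left loops does so along one of them. The converse follows from Fact 2.1. □
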